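\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TSD}{\mathrm{TSD}}

\title{The Normalized Cross Density of Long Random Processes:\\ A Weyl Law and a Normal Law for Statistical Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Pr\'incipe measure the dependence between two random processes by the eigenvalues of their Normalized Cross Density (NCD), and learn the leading $K$ of them with the Functional Maximal Correlation Algorithm (FMCA). This paper determines how that spectrum behaves, and how large $K$ must be, as the length $T$ grows, for two classes of non-Gaussian processes with memory.

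First, we prove a Weyl law for every pair emitted by a stationary irreducible finite-state hidden Markov chain, with discrete or continuous emissions of finite $\chi^2$-information. The number of eigenvalues above $e^{-\alpha T}$ is $e^{Tn(\alpha)+o(T)}$ for a concave function $n$. If the alphabets are finite and the transition matrix is positive, the Legendre transform of $n$ is differentiable, and a window of length $m$ determines each of its values within $O(1/m)$.

Second, we consider finite-valued pairs whose joint and marginal conditional probabilities are bounded below and forget the past exponentially fast. For these, with or without stationarity, the logarithm of the rank of an eigenvalue drawn in proportion to its size is normal up to an error $o(\sqrt T)$. In the stationary case, capturing a fraction $\gamma$ of the total dependence takes $\exp(\sigma T+q_\gamma\sqrt{vT}+o(\sqrt T))$ eigenfunctions. Here $q_\gamma$ is a normal quantile and $\sigma$ is at least the mutual information rate.

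Two counterexamples show that exponential mixing does not imply the Weyl law, and that an irreducible aperiodic finite-state pair need not have a single threshold $\sigma$. All results concern the exact spectrum, not network training.
\end{abstract}

\section{Introduction}

A measure of dependence between random processes (r.p.) should have a limit theory as the observation window grows. For mutual information, the limit is a rate. \citet{hu2022} propose a richer measure, the whole eigenspectrum of the Normalized Cross Density (NCD), which they call the Multivariate Statistical Dependence (MSD). Their algorithm, FMCA, trains two networks with $K$ outputs to find the $K$ leading eigenvalues. Their theory keeps the length $T$ of the r.p.\ fixed. It leaves two questions open. Does the MSD have a limit as $T$ grows? How many outputs are needed to capture the dependence between two long r.p.?

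We answer both questions for broad classes of r.p.\ with memory. We begin with what is known.

\medskip
\noindent\textbf{Independent samples and Gaussian processes.} The NCD eigenvalues are the squared singular values of a conditional expectation operator, which also underlies universal feature extraction \citep{huang2019} and transfer operator models \citep{kozdoba2026}. For independent samples this operator is a tensor power \citep{witsenhausen1975}. The logarithms of its eigenvalues are then sums of independent terms, and Cram\'er's theorem and the expansion of \citet{strassen1962} apply. Gaussian r.p.\ reduce to independent pairs through canonical correlations \citep{gelfand1959}, whose distribution is governed by Szeg\H{o}'s theorem \citep{grenander1958}. Neither reduction is available for a general pair of Markov chains.

\medskip
\noindent\textbf{Mixing and matrix products.} Blocks separated by a gap $g$ are typically independent up to an error $e^{-cg}$. The eigenvalues in question have size $e^{-\alpha T}$, so a mixing argument needs gaps proportional to $T$, and these change the exponents. We show that this obstacle is real. For products of matrices, the pressure is controlled by inserting connecting words of bounded length \citep{feng2011}. Our first proof is in that spirit, but it must control individual singular values of a matrix of exponentially growing size.

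\medskip
\noindent\textbf{Spectra of quantum spin chains.} The normalized NCD is a density matrix, and the closest earlier results concern density matrices of spin chains. \citet{bjelakovic2004} prove a Shannon--McMillan theorem for the restrictions of an ergodic state. \citet{hiai2007} obtain large deviation results from operator inequalities between a state and the product of its parts. \citet{datta2016} give second-order expansions for models such as high-temperature Gibbs states and quasi-free fermions. The NCDs of successive windows are not restrictions of one state, and they do not come with a local Hamiltonian or with such operator inequalities. We work directly with the joint law.

\medskip
This paper rests on two ways of cutting a window in two. For a finite-state source, the law of two independent blocks is \emph{exactly} a signed combination of the laws of blocks separated by bounded gaps. This gives the Weyl law of Section~\ref{sec:weyl}. For a source with fading memory, a cut can be undone, up to a small error, by an orthogonal transformation of a few neighboring samples. This gives the normal law of Section~\ref{sec:normal}. Section~\ref{sec:examples} solves a binary example and gives the counterexamples. Table~\ref{tab} summarizes the results.

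\begin{table}[h]
\centering\small
\caption{Limit laws for the MSD. The classes are defined in Section~\ref{sec:def}.}\label{tab}
\begin{tabular}{lll}
\toprule
Pair of r.p. & Weyl law & Normal law\\
\midrule
Finite-valued, i.i.d. & Classical & Classical\\
Finite-state & Theorem~\ref{thm:weyl} & Can fail (Theorem~\ref{thm:limits})\\
Positive finite-state & Theorems~\ref{thm:weyl} and~\ref{thm:positive} & Theorem~\ref{thm:normal}\\
Regular, possibly nonstationary & Not addressed & Theorem~\ref{thm:normal}\\
Stationary, exponentially mixing & Can fail (Theorem~\ref{thm:limits}) & Can fail (Theorem~\ref{thm:limits})\\
\bottomrule
\end{tabular}
\end{table}

\section{Measuring Statistical Dependence on Long Windows}\label{sec:def}

Let $\bx=\{x_t\}$ and $\bu=\{u_t\}$ be two r.p.\ with alphabets $\X$ and $\mathcal U$, and write $z_t=(x_t,u_t)$. Logarithms are natural. Constants $c,C>0$ may change from line to line and never depend on the window.

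\subsection{The spectrum and its counting function}

\begin{definition}[MSD of a window]
Let $B_T$ be the operator $g\mapsto\E[g(u_1,\dots,u_T)\mid x_1,\dots,x_T]$ between the $L^2$ spaces of the two marginal laws. For finite alphabets it is represented by the matrix
\[
B_T(x,u)=\frac{p(x,u)}{\sqrt{p(x)p(u)}}.
\]
The NCD is $B_TB_T^*$, and the MSD is its list of eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots\ge0$. Following \citet{hu2022}, fix $\epsilon\in(0,1)$ and define the truncated Total Statistical Dependence (TSD), which is the target of FMCA with $K$ outputs:
\[
\TSD_K=\sum_{i\le K}\varphi(\lambda_i),\qquad \varphi(\lambda)=-\tfrac12\log\big(1-\min(\lambda,1-\epsilon)\big).
\]
\end{definition}

We use only two properties of $\varphi$: $c\lambda\le\varphi(\lambda)\le C\lambda$, and $\varphi(\lambda)/\lambda\to1/2$ as $\lambda\to0$.

For a compact operator $A$, let $N(A;a)$ be the number of squared singular values that are at least $e^{-a}$. For $s>0$, the sum of their $s$-th powers is
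\begin{equation}\label{eq:Z}
Z(A;s)=s\int_{\mathbb R}e^{-sa}N(A;a)\,da.
\end{equation}
We abbreviate $N_T(a)=N(B_T;a)$ and $Z_T(s)=Z(B_T;s)$. The standard singular value inequalities give
\begin{align}
N(D_1AD_2;a)&\le N(A;a+2\log b)\quad\text{if }\|D_1\|\|D_2\|\le b,\label{eq:prod}\\
N(A_1+\dots+A_r;a)&\le\textstyle\sum_{j}N(A_j;a+2\log r),\label{eq:sum}\\
N(A\otimes A';a+a')&\ge N(A;a)\,N(A';a').\label{eq:tensor}
\end{align}
Also, $Z$ is multiplicative under tensor products. By \eqref{eq:prod}, $N_T(a)$ and $Z_T(s)$ are nondecreasing in $T$.

\subsection{Two classes of random processes}

\begin{definition}[Finite-state pair]
Let $\{h_t\}$ be a stationary irreducible Markov chain on $d$ states, with transition matrix $M$ and stationary law $\pi$. Given this chain, let the $z_t$ be independent, with $z_t$ drawn from an emission law that depends only on $h_t$. The alphabets may be continuous. We require each emission law to have finite $\chi^2$-information, meaning that its conditional expectation operator is Hilbert--Schmidt. We call $(\bx,\bu)$ a \emph{finite-state pair}. It is \emph{positive} if the alphabets are finite and all entries of $M$ are positive.
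\end{definition}

\begin{definition}[Regular pair]
A finite-valued r.p.\ $\{\xi_t\}$ is \emph{regular} if all words over its alphabet have positive probability and, for some $C$ and $\theta\in(0,1)$,
\[
\big|\log p(\xi_t\mid\xi_{t-k}^{t-1})\big|\le C,\qquad
\big|\log p(\xi_t\mid\xi_{t-k}^{t-1})-\log p(\xi_t\mid\xi_{t-k'}^{t-1})\big|\le C\theta^k
\]
for all words and all $0\le k\le k'<t$. A pair is regular if $\bx$, $\bu$ and $\{z_t\}$ are regular. The alphabet of $z_t$ may be a proper subset $\mathcal Z$ of $\X\times\mathcal U$. Stationarity is not required.
\end{definition}

Every positive finite-state pair is regular. Indeed, the law of $h_t$ given any earlier observations has entries at least $\min M$, which gives the first bound. Looking further back than $k$ steps changes only the law assigned to $h_{t-k}$. Each later observation multiplies this law by a nonnegative diagonal matrix and then by $M$. This contracts Hilbert's projective metric by a fixed factor \citep{birkhoff1957}, which gives the second bound.

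\section{The Spectrum of a Finite-State Pair Obeys a Weyl Law}\label{sec:weyl}

\subsection{Independent blocks are signed combinations of dependent blocks}

\begin{lemma}[Exact decoupling]\label{lem:decouple}
For every finite-state pair there is $b\ge0$ such that, for all $T,T'\ge1$ and all $a$,
\begin{equation}\label{eq:decouple}
N(B_T\otimes B_{T'};a)\le d\,N_{T+T'+d}(a+b).
\end{equation}
\end{lemma}

\begin{proof}
By irreducibility, the characteristic polynomial of $M$ is $(y-1)f(y)$ with $f(1)\ne0$. The Cayley--Hamilton theorem gives $(M-\mathrm{Id})f(M)=0$, so every column of $f(M)$ is constant. Since $\pi f(M)=f(1)\pi$, we get $Mf(M)=f(1)\mathbf 1\pi$. Hence there are real numbers $c_j$, with sum $1$, such that
\[
\mathbf 1\pi=\sum_{j=1}^dc_jM^j.
\]
Let $P^{(j)}$ be the joint law of the blocks $z_1^T$ and $z_{T+j}^{T+j+T'-1}$. It depends linearly on $M^j$, the matrix that links the last hidden state of the first block to the first hidden state of the second. Replacing $M^j$ by $\mathbf 1\pi$ makes the blocks independent. Therefore
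\begin{equation}\label{eq:signed}
P_T\otimes P_{T'}=\sum_{j=1}^dc_jP^{(j)},\qquad P^{(j)}\le\pi_{\min}^{-1}\,P_T\otimes P_{T'},
\end{equation}
where $P_T$ is the law of $z_1^T$. The inequality holds because $M^j(h,h')\le\pi(h')/\pi_{\min}$.

Let $\iota_j$ send a function of two independent $\bx$-blocks to the same function evaluated at these two positions in a window of length $T+T'+d$. Define $\iota'_j$ in the same way for $\bu$. By the inequality in \eqref{eq:signed}, both maps have $L^2$ norm at most $\pi_{\min}^{-1/2}$. Integrating a product of a function of $\bx$ and a function of $\bu$ against the identity in \eqref{eq:signed} gives
\[
B_T\otimes B_{T'}=\sum_{j=1}^dc_j\,\iota_j^*\,B_{T+T'+d}\,\iota'_j.
\]
Now apply \eqref{eq:sum} and \eqref{eq:prod}, with $b=2\log(d\max_j|c_j|/\pi_{\min})$.
\end{proof}

The identity has no error term, so it controls eigenvalues of every size.

\subsection{The limiting counting function}

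\begin{theorem}[Weyl law]\label{thm:weyl}
For every finite-state pair there is a concave nondecreasing function $n:(0,\infty)\to[0,\infty)$ such that
\[
\lim_{T\to\infty}\frac1T\log N_T(\alpha T)=n(\alpha)\qquad\text{for every }\alpha>0.
\]
Moreover, let $R>0$ and $K=\lceil e^{RT}\rceil$.

\noindent(i) If $R<\sup n$, then $-T^{-1}\log\lambda_K\to\inf\{\alpha>0:n(\alpha)>R\}$.

\noindent(ii) In all cases, $T^{-1}\log\TSD_K\to\sup_{\alpha>0}\big[\min(n(\alpha),R)-\alpha\big]$.
\end{theorem}

\begin{proof}
Append the hidden path to both r.p. The operator of the enlarged pair is a direct sum, over paths, of tensor products of emission operators, and $B_T$ is a compression of it. Thus $Z_T(1)\le e^{CT}$ and $N_T(a)\le e^{a+CT}$.

For $T>d$ and $a\ge b$, put $G(T,a)=\log N_{T-d}(a-b)-\log d$. This is at least $-\log d$. By \eqref{eq:tensor} and \eqref{eq:decouple},
\begin{equation}\label{eq:super}
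G(T+T',a+a')\ge G(T,a)+G(T',a').
\end{equation}
Fekete's lemma shows that $n(\alpha)=\lim_TG(T,\alpha T)/T$ exists. It is finite, nonnegative and nondecreasing. Taking $T=T'$ in \eqref{eq:super} shows that $n$ is midpoint concave. It is therefore concave and continuous on $(0,\infty)$. By this continuity and the monotonicity of $N_T(a)$ in $a$, the shifts by $d$ and $b$ do not affect the limit.

For (i), call the infimum $\alpha_0$. If $\alpha>\alpha_0$, then $n(\alpha)>R$, so $\lambda_K\ge e^{-\alpha T}$ for large $T$. A concave nondecreasing function is strictly increasing until it reaches its supremum. Hence $n(\alpha)<R$ for $0<\alpha<\alpha_0$, and then $\lambda_K<e^{-\alpha T}$ for large $T$.

For (ii), $\TSD_K$ is within constant factors of
\[
\sum_{i\le K}\lambda_i=\int_0^\infty\min(N_T(a),K)\,e^{-a}\,da.
\]
This is at least $\min(N_T(\alpha T),K)e^{-\alpha T}$ for every $\alpha$, which gives the lower bound. The range $a>RT$ contributes at most $2$, and the claimed limit is nonnegative. Divide $[0,RT]$ into intervals of length at most $\eta T$, and bound $N_T$ on each by its value at the right end. Letting $T\to\infty$ and then $\eta\to0$ gives the upper bound.
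\end{proof}

The function $n$ is the long-window limit of the MSD. For positive pairs it can be approximated from one finite window, through its Legendre transform
\[
\Phi(s)=\sup_{\alpha>0}\,[n(\alpha)-s\alpha],\qquad n(\alpha)=\inf_{s>0}\,[\Phi(s)+s\alpha].
\]

\begin{theorem}[Finite windows and absence of first-order transitions]\label{thm:positive}
For a positive finite-state pair,
\begin{equation}\label{eq:twosided}
\big|\log Z_T(s)-T\Phi(s)\big|\le C(1+s)\qquad\text{for all }T\ge1\text{ and }s>0,
\end{equation}
and $\Phi$ is differentiable on $(0,\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:positive}.

\section{The Number of FMCA Outputs Obeys a Normal Law}\label{sec:normal}

In this section the alphabets are finite. Draw a random rank $J$ with $\Prob(J=i)=\lambda_i/Z_T(1)$, and set
\[
Y=\log J,\qquad Y^*=-\log\big(\lambda_J/Z_T(1)\big),\qquad S_T=\E Y^*,\qquad V_T=\operatorname{Var}Y^*.
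\]
Thus $S_T$ is the entropy of the normalized MSD. For $\gamma\in(0,1)$, let $K_\gamma(T)$ be the least $K$ with $\sum_{i\le K}\lambda_i\ge\gamma Z_T(1)$. Its logarithm is the $\gamma$-quantile of $Y$.

The same definitions apply to the squared singular values of any nonzero matrix. We write $Y_I$ for the variable $Y$ of a time interval $I$, and $W_1,W_2$ for the Wasserstein distances between laws. The argument has three steps.
\begin{enumerate}
\item \textbf{Lemma~\ref{lem:cut}:} cutting an interval changes its normalized operator, up to a small error, by an orthogonal map that acts near the cut.
\item \textbf{Lemma~\ref{lem:add}:} consequently $Y_I$ is almost the sum of independent contributions from the two parts.
\item \textbf{Theorem~\ref{thm:normal}:} repeated halving turns this into a normal approximation.
\end{enumerate}

\subsection{Cutting a window}

Let $I$ be the union of adjacent intervals $I'$ and $I''$. Let $\psi$ and $\psi'$ be the matrices $B_{I'}\otimes B_{I''}$ and $B_I$, each scaled to unit Frobenius norm. We also regard them as vectors in $\bigotimes_{t\in I}(\mathbb R^{\X}\otimes\mathbb R^{\mathcal U})$. Let $I_k$ consist of the times in $I$ that are among the $k$ nearest to the cut on either side.

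\begin{lemma}[A cut is a local rotation]\label{lem:cut}
For a regular pair and every $\ell\ge1$, there is an orthogonal map $O$, acting only on the tensor factors in $I_{3\ell}$, such that $\|\psi'-O\psi\|\le Ce^{-c\sqrt\ell}$.
\end{lemma}

The proof is in Appendix~\ref{app:cut}. Related local decompositions are used to prepare matrix product states \citep{piroli2021}.

\begin{lemma}[Approximate additivity]\label{lem:add}
For a regular pair, with $Y_{I'}$ and $Y_{I''}$ independent,
\begin{equation}\label{eq:add}
W_2\big(Y_I,\;Y_{I'}+Y_{I''}\big)\le C\log^2|I|.
\end{equation}
\end{lemma}

\begin{proof}
Consider a matrix with at most $|\X|^m$ rows. Since $\Prob(J=i)\le1/i$, we have $Y^*\ge Y$. Also $\E e^{Y^*-Y}\le\sum_{i\le|\X|^m}1/i\le1+m\log|\X|$. Therefore
\begin{equation}\label{eq:YY}
\|Y^*-Y\|_{L^2}\le C\log(m+1).
\end{equation}
The variable $Y^*$ is exactly additive under tensor products. Hence the variable $Y_\psi$ of the matrix $\psi$ is within $C\log|I|$ of $Y_{I'}+Y_{I''}$ in $W_2$. It remains to compare $Y_\psi$ with $Y_I$.

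The map $O$ is a sum of at most $|\X|^{12\ell}$ tensor products of an operator on the $\bx$ side and an operator on the $\bu$ side. It therefore multiplies matrix rank by at most this number, and so does $O^{-1}$. By the Eckart--Young theorem, $\Prob(J>K)$ is the squared distance from the normalized matrix to the matrices of rank at most $K$.

Choose $\ell$ of order $\log^2|I|$ so that the error in Lemma~\ref{lem:cut} is at most $\delta/3$, where $\delta=|I|^{-2}$. With $r=12\ell\log|\X|$, we obtain
\[
\Prob(Y_I>y+r)\le\Prob(Y_\psi>y)+\delta\qquad\text{for all }y,
\]
and the same inequality with the two variables exchanged.

Both variables lie in $[0,\Lambda]$, where $\Lambda=|I|\log|\X|$. Let $Q_\psi$ and $Q_I$ be their quantile functions, extended by $0$ to the left of $(0,1)$ and by $\Lambda$ to the right. Then
\[
|Q_I(p)-Q_\psi(p)|\le r+Q_\psi(p+\delta)-Q_\psi(p-\delta).
\]
The last difference is at most $\Lambda$, and its integral over $(0,1)$ is at most $2\delta\Lambda$. Thus $W_2(Y_I,Y_\psi)\le r+\Lambda\sqrt{2\delta}\le C\log^2|I|$.
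\end{proof}

\subsection{The normal law}

Let $q_\gamma$ be the $\gamma$-quantile of the standard normal distribution.

\begin{theorem}[Normal law]\label{thm:normal}
For a regular pair, $V_T=O(T)$ and
\begin{equation}\label{eq:W1}
W_1\big(Y,\;\mathcal N(S_T,V_T)\big)=O(T^{1/3}\log^2T).
\end{equation}
For each fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:K}
\log K_\gamma(T)=S_T+q_\gamma\sqrt{V_T}+O(T^{5/12}\log T).
\end{equation}
If the pair is also stationary, there are constants $\sigma,v\ge0$ with the following properties.

\noindent(i) $S_T=\sigma T+O(\log^2T)$ and $\sqrt{V_T}=\sqrt{vT}+O(\log^2T)$.

\noindent(ii) $\sigma$ is at least the mutual information rate of $\bx$ and $\bu$.

\noindent(iii) The least $K$ with $\TSD_K\ge\gamma\,\TSD_\infty$ satisfies
\[
\log K=\sigma T+q_\gamma\sqrt{vT}+o(\sqrt T).
\]
\end{theorem}

\begin{proof}
The passage from approximate additivity to normality follows a familiar pattern; compare \citet{pittel1999}. Write $\bar Y_I=Y_I-\E Y_I$. Centering does not increase $W_2$, so \eqref{eq:add} also holds for the centered variables.

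Split $[1,T]$ into nearly equal halves $j$ times, where $2^j\le T$. Let $\Sigma_j$ be the sum of independent copies of $\bar Y_I$ over the resulting intervals. To pass from $\Sigma_i$ to $\Sigma_{i+1}$, use an independent optimal coupling in each of the $2^i$ intervals. The coupling errors are independent and centered, so their second moments add. Hence
\begin{equation}\label{eq:dyadic}
W_2(\bar Y,\Sigma_j)\le C\sum_{i<j}2^{i/2}\log^2(2T/2^i)\le C\,2^{j/2}\log^2(2T/2^j).
\end{equation}
For $j=\lfloor\log_2T\rfloor$ the summands of $\Sigma_j$ are bounded. This gives $\operatorname{Var}Y=O(T)$, and \eqref{eq:YY} gives $V_T=O(T)$.

Next take $2^j$ of order $T^{2/3}$. The summands of $\Sigma_j$ are bounded by $CT^{1/3}$. For independent centered variables $A_i$ with total variance $w>0$, the mean central limit theorem states that
\[
W_1\Big(\sum A_i,\ \mathcal N(0,w)\Big)\le w^{-1}\sum\E|A_i|^3
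\]
\citep{goldstein2010}. So $\Sigma_j$ is within $CT^{1/3}$ of a centered normal law with the same variance, which is also trivially true if $w=0$. By \eqref{eq:dyadic} and \eqref{eq:YY}, the standard deviation of $\Sigma_j$ is within $CT^{1/3}\log^2T$ of $\sqrt{V_T}$, and $\E Y$ is within $C\log T$ of $S_T$. This proves \eqref{eq:W1}.

The distance $W_1$ is the integral of the absolute difference of the quantile functions. Suppose the two quantiles at $\gamma$ differ by $e$. By monotonicity, they differ by at least $e-C_\gamma\eta\sqrt T$ on an interval of length $\eta$ on one side of $\gamma$, for all small $\eta$. Thus $e\le C_\gamma(\eta\sqrt T+\eta^{-1}T^{1/3}\log^2T)$. Taking $\eta=T^{-1/12}\log T$ proves \eqref{eq:K}.

Now assume stationarity. Let $m_T$ and $s_T$ be the mean and standard deviation of $Y$. By \eqref{eq:add},
\[
|m_{T+T'}-m_T-m_{T'}|+\Big|s_{T+T'}-\sqrt{s_T^2+s_{T'}^2}\Big|\le C\log^2(T+T').
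\]
Telescoping shows that the limits $\hat m_T=\lim_j2^{-j}m_{2^jT}$ and $\hat s_T=\lim_j2^{-j/2}s_{2^jT}$ exist, and that they lie within $C\log^2(2T)$ of $m_T$ and $s_T$. The same inequality shows that $\hat m_T$ and $\hat s_T^2$ are additive in $T$. So they equal $\sigma T$ and $vT$, and \eqref{eq:YY} gives (i).

Since $\lambda_J\le1$, we always have $Y^*\ge\log Z_T(1)$. Also $Z_T(1)=\E[p(x,u)/(p(x)p(u))]$. By Jensen's inequality, $S_T\ge\log Z_T(1)\ge I(x_1^T;u_1^T)$, which proves (ii).

For (iii), give rank $i$ a weight proportional to $\varphi(\lambda_i)$. This new law has a bounded density with respect to the law of $J$. If $v=0$, then $(Y-\sigma T)/\sqrt T\to0$ in probability under both laws, and (iii) follows.

If $v>0$, then $(Y^*-\sigma T)/\sqrt{vT}$ converges to a standard normal. Since $Y^*\ge\log Z_T(1)$, this forces $(\log Z_T(1)-\sigma T)/\sqrt T\to-\infty$. Hence $\lambda_J=Z_T(1)e^{-Y^*}\to0$ in probability. As $\varphi(\lambda)/\lambda\to1/2$, the total variation distance between the two laws tends to zero, and (iii) follows again.
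\end{proof}

In the stationary case, $e^{RT}$ outputs therefore capture a vanishing fraction of the TSD if $R<\sigma$, and a fraction tending to one if $R>\sigma$. By (i), the spectrum of a window of length $m$ gives $\sigma$ within $O(m^{-1}\log^2m)$.

For positive finite-state pairs the two limit laws are linked. Theorem~\ref{thm:positive} and Chernoff's bound give $-T^{-1}\log\lambda_J\to-\Phi'(1)$ in probability, so that
\[
\sigma=\Phi(1)-\Phi'(1).
\]

\section{Examples}\label{sec:examples}

\subsection{A binary pair with a closed form}

\begin{example}[Interleaved chain]
Let $x_1,u_1,x_2,u_2,\dots$ be a symmetric Markov chain on $\{\pm1\}$ whose neighbors have correlation $\tau\in(0,1)$. This is a positive finite-state pair. Put $\rho=2\tau/(1+\tau^2)$. Given $x_1^T$, the $u_t$ are independent, with means $\rho(x_t+x_{t+1})/2$ for $t<T$ and $\tau x_T$ for $t=T$. So conditional expectation acts on linear functions by a bidiagonal matrix $L$, and in the other direction by a bidiagonal matrix $L'$.

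Expand the conditional expectation of a product of $k$ distinct $u_t$. Terms with a repeated index have degree below $k$, and the other terms preserve the order of the indices. Modulo lower degrees, the map is therefore the $k$-th exterior power of $L$. The same holds for $L'$. It follows that the NCD eigenvalues are the products over all subsets of the $T$ eigenvalues of $LL'$. This is the free-fermion structure of the kinetic Ising chain \citep{felderhof1971}.

After a diagonal similarity, $LL'$ is a bounded-rank symmetric perturbation of the tridiagonal Toeplitz matrix with symbol $r(\omega)=\rho^2\cos^2(\omega/2)$. Writing $H$ for the binary entropy, we obtain
\[
\Phi(s)=\int_0^\pi\log(1+r^s)\frac{d\omega}{\pi},\qquad
\sigma=\int_0^\pi H\Big(\frac{r}{1+r}\Big)\frac{d\omega}{\pi},\qquad
v=\int_0^\pi\frac{r\log^2r}{(1+r)^2}\frac{d\omega}{\pi}>0.
\]
\end{example}

\subsection{Mixing alone gives neither law}

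\begin{theorem}[Counterexamples]\label{thm:limits}
(i) There is a finite-valued finite-state pair, with an aperiodic hidden chain, and there are $\gamma_1,\gamma_2\in(0,1)$, such that
\[
\limsup_TT^{-1}\log K_{\gamma_1}(T)\le3\log2<\tfrac{31}{8}\log2\le\liminf_TT^{-1}\log K_{\gamma_2}(T).
\]
(ii) There is a finite-valued, stationary, exponentially $\beta$-mixing pair such that, for every $\alpha>0$,
\[
\liminf_TT^{-1}\log N_T(\alpha T)\le\tfrac1{10}\log2<\tfrac12\log2\le\limsup_TT^{-1}\log N_T(\alpha T).
\]
\end{theorem}

The constructions are in Appendix~\ref{app:limits}. In (i), one long episode dominates the spectrum, as in the model of \citet{poland1966}. In (ii), rare episodes reveal their dependence only to windows of particular lengths.

\section{Conclusion and Discussion}

The MSD of a finite-state pair has a limit on the exponential scale, the concave function $n$. This function gives the growth rate of the FMCA target for every exponential output budget. For a stationary regular pair, the budget needed to capture a fixed share of the dependence has a sharp threshold $\sigma$, with normal fluctuations of variance $vT$. The threshold is the entropy rate of the MSD, which gives an operational meaning to the spectrum as a whole.

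These results describe what FMCA can attain at its optimum. They do not show that training reaches it. Theorems~\ref{thm:positive} and~\ref{thm:normal} require finite alphabets, and in general we obtain $\sigma$ and $v$ as limits with error bounds, not in closed form. We have not characterized when $v=0$. We also do not know whether $\Phi$ is analytic for every positive finite-state pair.

\appendix

\section{Proof of the finite-window bounds and differentiability}\label{app:positive}

Here we prove Theorem~\ref{thm:positive}. Since $N_T(a)\le|\X|^T$, formula \eqref{eq:Z} and the argument for Theorem~\ref{thm:weyl}(ii) give $T^{-1}\log Z_T(s)\to\Phi(s)$. Also $0\le\Phi\le\log|\X|$.

\medskip
\noindent\textbf{Upper bound.} Integrating \eqref{eq:decouple} gives $Z_T(s)Z_{T'}(s)\le de^{sb}Z_{T+T'+d}(s)$. So $\log Z_{T-d}(s)-\log d-sb$ is superadditive in $T$, and hence at most $T\Phi(s)$. This is the upper bound in \eqref{eq:twosided}.

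\medskip
\noindent\textbf{Lower bound.} The matrix $p(zz')$, indexed by pairs of finite words $z,z'$, has rank at most $d$, since it factors through the hidden state \citep{gilbert1959}. Choose a maximal invertible submatrix, with row words $e_i$ and column words $f_j$. Let $L$ bound their lengths, and let $(C_{ji})$ be the inverse of the submatrix. Then
\[
p(zz')=\sum_{i,j}C_{ji}\,p(zf_j)\,p(e_iz').
\]
For $z=(x,u)$ of length $T$, the matrix $p(zf_j)/\sqrt{p(x)p(u)}$ is a submatrix of $B_{T+|f_j|}$, multiplied on both sides by diagonal matrices with entries at most one. The analogous statement holds for $p(e_iz')$.

Positivity of $M$ gives $p(xx')\ge c\,p(x)p(x')$, and likewise for $\bu$. Thus $B_{T+T'}$ is a linear combination of at most $d^2$ tensor products of these matrices, multiplied on both sides by bounded diagonal matrices. By \eqref{eq:Z}, \eqref{eq:prod} and \eqref{eq:sum},
\[
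Z_{T+T'}(s)\le e^{C(1+s)}Z_{T+L}(s)Z_{T'+L}(s).
\]
Hence $\log Z_{T+2L}(s)+C(1+s)$ is subadditive in $T$, and so it is at least $T\Phi(s)$. This gives the lower bound for $T>2L$. For shorter windows it follows from $Z_T(s)\ge1$.

\medskip
\noindent\textbf{Differentiability.} We use a spectral version of Landau's argument against phase coexistence in one dimension. Fix $s>0$; constants may now depend on $s$. The function $\Phi$ is convex. Suppose its right and left derivatives at $s$ are $-\alpha_1$ and $-\alpha_2$, with $\alpha_1<\alpha_2$.

Let $\nu_T$ be the law of $a=-\log\lambda_i$ when $i$ has probability $\lambda_i^s/Z_T(s)$. By \eqref{eq:twosided}, for $|h|\le s/2$,
\begin{equation}\label{eq:mgf}
c_0\,e^{T(\Phi(s+h)-\Phi(s))}\le\int e^{-ha}\,d\nu_T\le C\,e^{T(\Phi(s+h)-\Phi(s))}.
\end{equation}
Fix $k>0$ with $e^{-k}\le c_0/4$. Let $\eta>0$ and $h=k/(\eta T)$. By convexity and \eqref{eq:mgf}, for large $T$,
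\[
\int e^{-h(a-\alpha_1T)}d\nu_T\ge c_0.
\]
The region $a>(\alpha_1+\eta)T$ contributes at most $c_0/4$. For the region $a<(\alpha_1-\eta)T$, choose a fixed $h_0\in(0,s/2)$ with $\Phi(s+h_0)-\Phi(s)\le-h_0(\alpha_1-\eta/2)$. By \eqref{eq:mgf}, this region contributes at most $Ce^{-(h_0-h)\eta T+h_0\eta T/2}$, which tends to zero. Therefore, for large $T$,
\[
\nu_T\big(|a-\alpha_1T|\le\eta T\big)\ge c_0e^{-k}/2.
\]
This lower bound does not depend on $\eta$. Using negative $h$ gives the same bound at $\alpha_2$.

Fix $\beta\in(0,1)$, and let $T_1=\lfloor\beta T\rfloor$ and $T_2=T-T_1$. Let $E_\beta$ be the interval with center $(\beta\alpha_1+(1-\beta)\alpha_2)T$ and radius $2\eta T$. Consider the squared singular values $e^{-a_0}$ of $B_{T_1}\otimes B_{T_2}$ with $a_0$ within $\eta T+O(1)$ of that center. By the preceding bound and \eqref{eq:twosided}, the sum of their $s$-th powers is at least $ce^{T\Phi(s)}$.

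Each of them is counted by $N(B_{T_1}\otimes B_{T_2};a)$ for all $a\in[a_0,a_0+1]$. Lemma~\ref{lem:decouple} therefore gives, for large $T$,
\[
\int_{E_\beta}e^{-sa}N_{T+d}(a)\,da\ge c\,e^{T\Phi(s)},
\]
with $c$ independent of $\beta$ and $\eta$. Take any $r$ distinct values of $\beta$, and then $\eta$ so small that the intervals $E_\beta$ are disjoint. By \eqref{eq:Z}, $Z_{T+d}(s)\ge rce^{T\Phi(s)}$ for large $T$. For large $r$ this contradicts \eqref{eq:twosided}. \qed

\section{Proof that a cut is a local rotation}\label{app:cut}

Here we prove Lemma~\ref{lem:cut}. It suffices to treat large $\ell$. Put
\[
\phi_{t,k}=2\log p(z_t\mid z_{t-k}^{t-1})-\log p(x_t\mid x_{t-k}^{t-1})-\log p(u_t\mid u_{t-k}^{t-1}),\qquad\phi_{t,-1}=0.
\]
For an interval $e=[t-k,t]$, let $\Delta_e=\phi_{t,k}-\phi_{t,k-1}$. This function depends only on the letters in $e$, and regularity gives $|\Delta_e|\le C\theta^{|e|}$. By the chain rule and telescoping,
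\[
B_I(x,u)^2=\exp\sum_{e\subset I}\Delta_e(z)\qquad\text{on }\mathcal Z^I,
\]
and $B_I$ vanishes elsewhere.

Thus $\psi'=\sqrt{\mu'}$, where $\mu'$ is the probability measure with these weights. Likewise $\psi=\sqrt\mu$, where $\mu$ omits the intervals that cross the cut. Adding constants does not change either measure, so we may assume $0\le\Delta_e\le C\theta^{|e|}$. Let $D=I\setminus I_{2\ell}$.

\medskip
\noindent\textbf{Distant samples have little influence.} We claim that, if $F$ depends only on $I_\ell$, then for any $z_D$ and $z'_D$,
\begin{equation}\label{eq:mix}
\big|\E_\mu[F\mid z_D]-\E_\mu[F\mid z'_D]\big|\le Ce^{-c\sqrt\ell}\,\|F\|_\infty.
\end{equation}
The proof combines the random-cluster coupling \citep{edwards1988} with an exchange argument of the kind used by \citet{vandenberg1993}.

Draw $z$ and $z'$ independently from the two conditional laws. Given them, independently mark each interval $e$ that is used by $\mu$ and meets $I_{2\ell}$, with probability $1-e^{-\Delta_e(z)-\Delta_e(z')}$. The joint weight of $z$, $z'$ and the marks is proportional to
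\[
\prod_{e\text{ marked}}\big(e^{\Delta_e(z)+\Delta_e(z')}-1\big).
\]
Call a gap between adjacent times \emph{free} if no marked interval crosses it. The two ends of $I$ also count as free gaps.

Suppose that on each side there is a free gap that bounds $I_\ell$ and leaves $D$ outside. Exchange $z$ and $z'$ between the innermost such gaps. Every marked interval lies wholly inside or wholly outside the exchanged region, so the weight is unchanged. The region depends only on the marks, so the exchange is an involution. It reverses the sign of $F(z)-F(z')$. Hence this event contributes nothing to the left side of \eqref{eq:mix}.

It remains to bound the probability that a side has no such gap. This can happen only on a side that meets $D$, where there are at least $\ell$ candidate gaps. Given $z$ and $z'$, the marks are independent, and $e$ is unmarked with probability at least $\exp(-C\theta^{|e|})$. The probability that some interval longer than $\sqrt\ell$ is marked is at most $C\ell\theta^{\sqrt\ell}$.

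Choose at least $\sqrt\ell/4$ candidate gaps, spaced more than $\sqrt\ell$ apart. Each is crossed by no marked interval of length at most $\sqrt\ell$ with probability at least $\exp(-C\sum_kk\theta^k)>0$. These events involve disjoint sets of intervals and are independent. This proves \eqref{eq:mix}.

\medskip
\noindent\textbf{The two measures nearly agree away from the cut.} Let $F=\exp\sum\Delta_e$, where the sum is over the intervals that cross the cut. Then $1\le F\le C$, and
\[
\frac{\mu'(z_D)}{\mu(z_D)}=\frac{\E_\mu[F\mid z_D]}{\E_\mu F}.
\]
Keeping only the crossing intervals inside $I_\ell$ changes $F$ by a factor $1+O(\ell\theta^\ell)$. By \eqref{eq:mix}, the ratio is therefore $1+O(e^{-c\sqrt\ell})$, uniformly in $z_D$.

\medskip
\noindent\textbf{Construction of the rotation.} Let $A=I_{3\ell}\setminus I_{2\ell}$. The intervals that meet $I_{2\ell}$ and are not contained in $I_{3\ell}$ have total strength $\sum\sup\Delta_e=O(\ell\theta^\ell)$. Drop them from the conditional laws of $z_{I_{2\ell}}$ given $z_D$ under $\mu$ and $\mu'$. This gives probability kernels $\kappa(\cdot\mid z_A)$ and $\kappa'(\cdot\mid z_A)$ such that, entry by entry,
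\begin{align*}
\psi(z)&=\sqrt{\mu(z_D)\,\kappa(z_{I_{2\ell}}\mid z_A)}\;\big(1+O(e^{-c\sqrt\ell})\big),\\
\psi'(z)&=\sqrt{\mu(z_D)\,\kappa'(z_{I_{2\ell}}\mid z_A)}\;\big(1+O(e^{-c\sqrt\ell})\big).
\end{align*}
For each $z_A\in\mathcal Z^A$, choose an orthogonal map on the factors in $I_{2\ell}$ that takes the unit vector $\sqrt{\kappa(\cdot\mid z_A)}$ to $\sqrt{\kappa'(\cdot\mid z_A)}$. For the other values of $z_A$, use the identity. The direct sum of these maps is the required $O$. \qed

\section{Construction of the counterexamples}\label{app:limits}

Here we prove Theorem~\ref{thm:limits}. Each pair is the stationary version of a sequence of i.i.d.\ episodes. Both r.p.\ display a flag at the first time of every episode.

\medskip
\noindent\textbf{Part (i).} Define two laws with uniform marginals.
\begin{itemize}
\item Under $P^1$, $x=u$ is uniform on $8$ letters. Its MSD consists of eight ones.
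\item Under $P^2$, $x$ is uniform on $15$ letters. With probability $2^{-1/2}$ we set $u=x$, and otherwise $u$ is independent and uniform. Its MSD consists of $1$ and fourteen copies of $1/2$.
\end{itemize}
Both spectra sum to $8$. Their normalized entropies are $\sigma_1=3\log2$ and $\sigma_2=\frac{31}8\log2$.

Each episode has a uniformly chosen type $j\in\{1,2\}$, displayed throughout by both r.p. With probability $1/7$ the episode is \emph{coupled}: its length is $\ell$ with probability $2^{-\ell}$, and its letters are i.i.d.\ with law $P^j$. Otherwise its length is $\ell$ with probability $\ell2^{-\ell-1}$, and all its letters are independent and uniform on the same alphabet. The second length law is that of a sum of two geometric variables minus one. So the pair is finite-state, with an irreducible aperiodic hidden chain.

The flags and types in a window are common to both r.p. Hence $B_T$ is a direct sum, over these patterns, of tensor products over episodes. Consider an episode of visible length $\ell$, and let $w$ be the posterior probability that it is coupled, given the pattern. Its MSD consists of $1$ and $w^2$ times the remaining eigenvalues of $(P^j)^{\otimes\ell}$. Its sum is $1+w^2(8^\ell-1)$.

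For a complete episode, $w=1/(1+3\ell)$. For an episode cut by the window, $w$ is an average of these values over lengths at least $\ell$. In all cases $w\le1/(3\ell)$.

Put $f(\ell)=2(8^{-\ell}+1/(9\ell^2))$, so that $\sum_\ell f(\ell)<2/3$ and $f(\ell)\le C/\ell^2$. Among $k$ episodes, one has visible length at least $T/k$. Therefore
\[
8^{-T}Z_T(1)\le2\sum_{k\ge1}\ \sum_{\ell_1+\dots+\ell_k=T}\ \prod_if(\ell_i)\le C\sum_{k\ge1}k\,\frac{k^2}{T^2}\Big(\frac23\Big)^{k-1}\le\frac C{T^2}.
\]
For a window with no flag, the total length $\ell'>T$ of the episode has posterior weight proportional to $(\ell'-T)(1+3\ell')2^{-\ell'}$. This gives $w=1/(3T+10)$. So each of the two patterns with no flag carries at least a fixed fraction $c$ of $Z_T(1)$.

Within the pattern of type $j$, the law of large numbers gives $Y^*/T\to\sigma_j$ in probability. By \eqref{eq:YY}, the same holds for $Y/T$. Any $\gamma_1<c$ and $\gamma_2>1-c$ prove (i).

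\medskip
\noindent\textbf{Part (ii).} Let $L_j=1000^j$ for $j\ge1$. An episode has class $j$ with probability proportional to $e^{-L_j}$, and then has length $20L_j$ or $20L_j+1$ with equal probability. In its first $L_j$ steps, $\bx$ emits fresh fair bits. In the next $L_j$ steps, $\bu$ repeats those bits. All other letters are blank.

The episode lengths are aperiodic and have a finite exponential moment. The pair is therefore a function of a geometrically ergodic countable Markov chain, and so is exponentially $\beta$-mixing \citep[Chapter 15]{meyn1993}.

Take $T=2L_j$. If an episode of class $j$ starts at time $1$, each r.p.\ can recognize this from its own window and can read all $L_j$ bits. This gives $2^{L_j}$ disjoint events of positive probability that are determined by either r.p. Hence $N_T(0)\ge2^{T/2}$.

Now take $T=L_{j+1}$. An episode of class above $j$ has no bit that is visible to both r.p. The episodes of class at most $j$ have together at most $T/20+2L_j+1\le T/18$ such bits.

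Condition on the flags in the window and on a description of the two end episodes. An end episode of class at most $j$ is described by its class and offset, and one of higher class by its visible pattern of blanks. Flags are at least $20000$ steps apart, so there are at most $T^C2^{T/100}$ conditions. Under each of them, the joint law has rank at most $2^{T/18}$. Thus $B_T$ has rank at most $2^{T/10}$ for large $j$, which proves (ii). \qed

\end{document}
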